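# High-precision computation of the Gaussian kernel conditional mode takes time $n^{\Theta(\log n)}$ under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel estimator of a conditional mode is a global maximizer, whereas the conjugate gradient methods applied to it guarantee only stationarity. We determine the cost of the global problem at high precision, for Gaussian kernels, $n$ observations and a response of unrestricted dimension. The maximum can be attained to relative error $e^{-n}$ in deterministic time $n^{O(\log n)}$, up to a polynomial in the input length. Under the Exponential Time Hypothesis (ETH), the order of this exponent is optimal, and time $n^{\Omega(\log n)}$ is needed even to come within $n$ bandwidths of a maximizer. The lower bounds rest on a small mixture that is almost constant on a torus of dimension proportional to $\log n$. With no complexity assumption, the same construction gives data with $n^{\Omega(\log n)}$ global modes, and data with a scalar covariate whose mode regression function has $n^{\Omega(\log n)}$ discontinuities.

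**Keywords:** Conditional mode regression; Kernel estimator; Global optimization; Gaussian mixture; Exponential Time Hypothesis.

## 1 Introduction

Many nonparametric estimators are defined by a maximization that has no closed form. Let $(X_i,Y_i)\in\mathbb R\times\mathbb R^d$, $1\le i\le n$, be observations. With Gaussian kernels and bandwidth $h$, the conditional mode estimator $\hat\theta_n(x)$ is $h$ times a solution of

$$\max_{y\in\mathbb R^d}F(y),\qquad F(y)=\sum_{i=1}^n w_i e^{-\|y-a_i\|^2/2},\tag{1}$$

where $a_i=Y_i/h$ and $w_i=e^{-(x-X_i)^2/(2h^2)}$. Equal covariates give an ordinary kernel density estimate. We call $y$ an *$\varepsilon$-mode* if $F(y)\ge e^{-\varepsilon}\max F$. In computational statements the data are rational and have total length $L$.

Yacine and Abd Elhamid [1] applied two conjugate gradient methods, MHS\* and MPRP\*, to conditional mode estimation in dimensions up to 120. Their convergence theorems give $\liminf\|g_k\|=0$ for the gradients $g_k$. This leaves open how much work is needed to obtain the estimator itself. We study that question for a Gaussian response kernel. The simulations in [1] use a product Epanechnikov response kernel, which we do not treat.

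For kernel density estimates and fixed $\varepsilon$, the approach of Shenmaier [2] takes time $n^{O(\log n)}$; see [4]. Lee, Li, Musco, Phillips and Tai [3] used polynomial inequalities to obtain time $n(\log(nd/\varepsilon))^{O(d)}$, and combined this with dimension reduction. Luo, Musco and Widdershoven [4] extended the reduction to other kernels and proved NP-hardness for the box kernel. They asked for a lower bound for the Gaussian kernel.

On the geometric side, Edelsbrunner, Fasy and Rote [5] found sums of the form (1) with about $n^{1.26}$ local modes. The number of modes is now known to be always finite [6]. In particular, no finite sum attains its maximum along a curve. We show that a small sum can come extremely close to doing so along a torus of high dimension.

Section 2 presents the algorithm and this construction. Section 3 proves the lower and upper bounds. Section 4 gives the consequences for conditional mode regression, and Section 5 concludes.

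## 2 Modified mixtures and algorithms

Throughout, $c,C$ and the constants in $O(\cdot)$ are positive and absolute.

### 2.1 Main contributions

To hide $q^D$ candidate solutions in (1), we make $F$ constant on a $D$-dimensional set, up to an error exponentially small in $q$. A product of one-dimensional mixtures does this with $q^{\Omega(D)}$ components, which is too many to give a lower bound. We need only $e^{O(D)}q^{O(1)}$ components. The consequences are as follows.

- Under ETH, the time needed for an $e^{-n}$-mode is $n^{\Theta(\log n)}$, up to a polynomial in $L$. The lower bound holds for equal weights, so it gives a conditional answer to the question in [4].
- Under randomized ETH, the time needed for an $e^{-B}$-mode is $B^{\Theta(\log n)}$, for regularly growing $B$ between $\log n$ and $n$.
- Under ETH, coarsely locating a maximizer needs time $n^{\Omega(\log n)}$. In large fixed response dimension $d$, it needs time $L^{\Omega(d)}$.
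- Unconditionally, the number of global modes and the number of discontinuities of $\hat\theta_n$ can each be $n^{\Omega(\log n)}$.

Some ingredients are borrowed. Theorem 1 is an analogue of Wolff's discrete representing measures [7], and the stopping rule in Theorem 2 is in the spirit of Tunstall coding [8]. Grouping the variables of a hard problem is standard [9]. The upper bound uses Maurey's sampling argument [10] and, like [3], Renegar's algorithm [11].

### 2.2 Algorithms

Put $p_y(i)=w_ie^{-\|y-a_i\|^2/2}/F(y)$. For a starting point $y_0$, define

$$\Lambda(z)=\log\sum_i p_{y_0}(i)e^{z^T(a_i-y_0)},\qquad g(z)=\tfrac12z^Tz-\Lambda(z).$$

For real $z$, we have $g(z)=\log F(y_0)-\log F(y_0+z)$.

**Algorithm 1** (accuracy $\varepsilon=e^{-B}$, with $B$ an integer).

**Step 1: Initialization.** Set $r_0=10^{-8}$, $k_0=\lceil4r_0^{-2}\log n\rceil$, $m=\min\{d,\lceil32\log n\rceil\}$ and $Q=16m^2+3B$.

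**Step 2: Starting points.** The deterministic version uses all averages of $k_0$ centres, with repetition. The randomized version draws one centre uniformly, draws each later centre from $p_y$ at the running average $y$, and keeps the average of $k_0$ draws. It repeats this $\lceil12n^{4+2\log k_0}\rceil$ times. Perform Steps 3–5 for each starting point $y_0$.

**Step 3: Splitting.** Write $z=(u,v)$, where $u\in\mathbb R^m$ corresponds to the $m$ leading eigenvectors of $\nabla^2\Lambda(0)$.

**Step 4: Elimination.** Given $u$, approximate the reduced objective by $g(u,v)$ after $Q$ iterations of $v\leftarrow\nabla_v\Lambda(u,v)$ from $v=0$.

**Step 5: Interpolation.** Take each cube of half-side $r_0/m$ whose centre lies in $(r_0/m)\mathbb Z^m$ and has norm at most $2r_0$. Interpolate the reduced objective at its $Q^m$ tensor Chebyshev nodes. Minimize the interpolant over the cube to within $\varepsilon/8$, and record $y_0+(u,v)$.

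**Step 6: Output.** Return the recorded point with the largest value of $F$.

The output may be passed to MHS\* or MPRP\*, applied to $-\log F$. Descent steps preserve the $\varepsilon$-mode property.

### 2.3 The flat torus property

In this subsection, a *mixture* is a function $\int e^{-s\|y-b\|^2/2}\,dw(b)$, where $w$ is a finite positive measure and $s\in[0.4,0.6]$ is fixed by Theorem 1. Its *weight* is the mass of $w$. Rescaling $y$ brings a finite mixture to the form (1).

A mixture of weight $W$ is bounded by $W$, and so are its first and second directional derivatives. Its third directional derivatives are bounded by $2W$. The same holds for signed mixtures of total absolute weight $W$.

Write $\hat\nu(y)=\int e^{\langle a,y\rangle}d\nu(a)$. We compute weights from

$$e^{-s\|y\|^2/2+\langle a,y\rangle}=e^{\|a\|^2/(2s)}e^{-s\|y-a/s\|^2/2}.\tag{2}$$

Suppose that positive measures $\nu,\nu'$ on $\{\|a\|\le R\}$, of mass at most $M$, have the same moments of degree below $Q$. Since $\sum_{k\ge Q}t^k/k!\le2^{-Q}e^{2t}$ for $t\ge0$,

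$$e^{-s\|y\|^2/2}\,|\hat\nu(y)-\hat\nu'(y)|\le2M2^{-Q}e^{5R^2}.\tag{3}$$

We first construct a countable planar mixture that attains its maximum on a whole circle.

**Theorem 1.** There are absolute constants $N\in\mathbb N$ and $c_1\in(0,1]$ with the following property. For each $\rho\in(0,1]$ there are $s\in[0.4,0.6]$ and a countable planar mixture $f=\sum_af_a$ such that

$$f(y)=1\ \text{ for }\|y\|=\rho,\qquad f(y)\le e^{-c_1\rho^2(\|y\|-\rho)^2}\ \text{ for all }y.\tag{4}$$

Its components are divided into levels. Level $0$ has $N$ components, each of weight at most $1$. Level $k\ge1$ has $4\cdot8^kN$ components, each of weight at most $e^{-2^k}$.

*Proof.* For $a=Re^{i\varphi}$ and $y=re^{i\theta}$, the modified Bessel functions [12] satisfy

$$e^{\langle a,y\rangle}=\sum_{m\in\mathbb Z}I_m(Rr)e^{im(\theta-\varphi)}.$$

Define $\tau_m$ by

$$J_m(R)=\big(I_m(\rho R),\ \rho RI_m'(\rho R)\big)=I_m(\rho R)\,\big(1,\tau_m(R)\big).$$

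On the circle $r=\rho$, the $m$th Fourier coefficient of $(\hat\nu,r\partial_r\hat\nu)$ is then $h_m(\nu)=\int J_m(R)e^{-im\varphi}d\nu$.

Let $m\ge0$ and $1/2\le R\le2$. Give $l\ge0$ probability proportional to $(\rho R/2)^{2l}/(l!(m+l)!)$. The series for $I_m$ yields $\tau_m=m+2\mathbb El$ and $R\tau_m'=4\operatorname{Var}l$. The probability of $l$ is at most $\rho^{2l}/l!$ times that of $0$, and the probability of $1$ is at least $\rho^2/(16(m+1))$ times that of $0$. Hence

$$0\le\tau_m-m\le6\rho^2,\qquad \tau_m'\ge c\rho^2/(m+1).\tag{5}$$

Also $I_m(\rho R)/I_m(\rho R')\le(R/R')^m$ for $R\le R'$. For $1/2\le R\le R'<R''\le2$, solving a $2\times2$ system therefore gives

$$J_m(R)=\alpha J_m(R')+\beta J_m(R''),\qquad|\alpha|+|\beta|\le\frac{C(m+1)}{R''-R'}\Big(\frac R{R'}\Big)^m.\tag{6}$$

Set $R_j=2-2^{-j}$, $N_k=8^kN$ and $b_k=e^{-2^kN/10}$. Let $\mu_0$ be the uniform probability measure on the $N$th roots of unity.

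Suppose that $\nu=\mu_0+\dots+\mu_{k-1}$ has mass at most $2$, has radii in $[1,R_{2k-2}]$, and satisfies $h_m(\nu)=0$ for $1\le m<N_{k-1}$. This holds for $k=1$. For $N_{k-1}\le m<N_k$, write

$$-h_m(\nu)=\alpha_mJ_m(R_{2k-1})+\beta_mJ_m(R_{2k}).$$

We have $R_{2k-2}/R_{2k-1}\le1-4^{-k}$ and $R_{2k}-R_{2k-1}=4^{-k}$. If $N$ is large, (6) gives, for every $k\ge1$,

$$\sum_m(|\alpha_m|+|\beta_m|)\le CN_k^24^ke^{-2^kN/8}\le b_k/4.$$

At each of the $2N_k$ angles $\varphi\in(\pi/N_k)\mathbb Z$, give the point $R_{2k-1}e^{i\varphi}$ the positive mass

$$\frac1{2N_k}\Big(b_k+2\operatorname{Re}\sum_m\alpha_me^{im\varphi}\Big).$$

Do the same at radius $R_{2k}$ with $\beta_m$. This defines $\mu_k$, of mass $2b_k$. Discrete orthogonality gives $h_m(\nu+\mu_k)=0$ for $1\le m<N_k$, so the induction continues. The measure $\mu=\sum_k\mu_k$ has mass at most $2$, and $h_m(\mu)=0$ for all $m\ne0$.

For $m\ge0$, write the $m$th Fourier coefficient of $\hat\mu$ at radius $r$ as $r^mG_m(r^2)$. For $1\le m<N$, it vanishes identically by discrete orthogonality. For $m\ge N$, the function $G_m$ has a double zero at $\rho^2$, and its series gives $|G_m''(u)|\le2e^u/m!$ for $u\ge0$. Consequently, for $r\le30$,

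$$|\hat\mu(y)-G_0(r^2)|\le C(r^2-\rho^2)^2\sum_{m\ge N}30^m/m!.\tag{7}$$

The function $G_0\ge1$ does not depend on $\rho$. As $N\to\infty$, it tends to $I_0(\sqrt u)$ in $C^2[0,900]$. The product formula $I_0(\sqrt u)=\prod_l(1+u/j_l^2)$, with real $j_l$, shows that $(\log G_0)''\le-c$ on this interval for large $N$. Define

$$s=\frac{2G_0'(\rho^2)}{G_0(\rho^2)},\qquad f(y)=\frac{e^{-s(r^2-\rho^2)/2}\,\hat\mu(y)}{G_0(\rho^2)}.$$

Uniformly in $\rho$, the number $s$ tends to $I_1(\rho)/(\rho I_0(\rho))\in[0.44,0.5]$.

Clearly $f=1$ on the circle. For large $N$ and $r\le30$, concavity and (7) give $\log f\le-c(r^2-\rho^2)^2$. For $r\ge30$,

$$\log f\le-0.2(r^2-1)+2r+\log2\le-r^2/10.$$

This proves (4). Every weight is at most $\max f=1$. By (2), the weights at level $k\ge1$ are at most $Cb_k\le e^{-2^k}$. ∎

Fix $D\ge2$ and $\rho=D^{-1/2}$. Write $y=(y_1,\dots,y_D)\in\mathbb R^{2D}$ with $y_j=r_je^{i\theta_j}$, where $\theta_j$ is arbitrary if $r_j=0$. Put

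$$T=\{y:r_1=\dots=r_D=\rho\},\qquad t(y)=\min\{1,\operatorname{dist}(y,T)\}.$$

The product $\prod_jf(y_j)$ attains its maximum on $T$. We now modify its rare terms so that it has very accurate approximations with few components.

**Theorem 2.** There are an absolute constant $c_2\in(0,1]$ and a mixture $F_T$ of weight $e^{O(D)}$, with centres of norm $O(\sqrt D)$, such that

$$F_T=1\ \text{ on }T,\qquad F_T(y)\le1-c_2t(y)^2/D\ \text{ for all }y.\tag{8}$$

For each $P\ge1$, it is uniformly within $e^{-P}$ of a finite mixture with $e^{O(D)}P^4$ components and the same bounds on weight and centres.

*Proof.* Put $R=2\sqrt D$ and $\beta_0=sI_0(2)/(2DI_1(2))<1/D$. For $S\subseteq\{1,\dots,D\}$, define

$$E_S(y)=e^{-s\sum_{j\in S}(r_j^2-\rho^2)/2}\Big(1-|S|\beta_0+\beta_0\sum_{j\in S}\frac{I_0(Rr_j)}{I_0(2)}\Big).$$

The function $I_0(Rr_j)$ is the average of $e^{\langle a,y_j\rangle}$ over $\|a\|=R$. By (2), $E_S$ is therefore a mixture in the variables indexed by $S$, of weight at most $2e^{5D}$. The choice of $\beta_0$ gives $E_S=1$ and $\nabla E_S=0$ on $T$.

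Assign cost $0$ to the components of $f$ at level $0$, and cost $2^k$ to those at level $k\ge1$. Then $Z=\sum_ae^{-\operatorname{cost}(a)/2}\ge1$ is a finite absolute constant.

For a word $\omega=(a_1,\dots,a_j)$, add the costs and put $f_\omega=\prod_{l\le j}f_{a_l}(y_l)$. Its weight is at most $e^{-\operatorname{cost}(\omega)}$. Call $\omega$ *heavy* if its cost is at most $\Gamma D$, for a constant $\Gamma$ chosen below. There are at most $e^{\Gamma D/2}Z^j$ heavy words of length $j$.

For a heavy word of length $j<D$, let $g_\omega$ be the sum of those $f_a$ for which $\omega a$ is not heavy. Define

$$F_T=\sum_{\substack{\omega\text{ heavy}\\|\omega|=D}}f_\omega+\sum_{j=0}^{D-1}\ \sum_{\substack{\omega\text{ heavy}\\|\omega|=j}}f_\omega\;g_\omega(y_{j+1})\;E_{\{j+2,\dots,D\}}.\tag{9}$$

Every word is either heavy or has a unique shortest prefix that is not heavy. Replacing each $E_S$ in (9) by $\prod_{l\in S}f(y_l)$ therefore gives exactly $\prod_lf(y_l)$.

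It follows that $F_T-\prod_lf(y_l)$ vanishes on $T$ together with its gradient. Its total absolute weight is at most

$$e^{-\Gamma D/2}DZ^D\,(2e^{5D}+Z^D)\le c_1/(4D)$$

when $\Gamma$ is large. Its absolute value is thus at most $c_1t(y)^2/(4D)$. By (4), $\prod_lf(y_l)\le1-c_1t(y)^2/(2D)$. Hence (8) holds with $c_2=c_1/4$.

Now delete from each $g_\omega$ all levels above $K$. The deleted terms of (9) have weight at most $2e^{5D}DZ^De^{-2^K}$. Replace each circle in $E_S$ by $Q$ equally spaced points. By (3), this causes an error of at most $2^{-Q}e^{O(D)}$.

We may take both $2^K$ and $Q$ of order $P+D$. Each heavy word then contributes $O(8^KDQ)$ components, which gives the stated count. ∎

Call a real trigonometric polynomial $U(\theta_1,\dots,\theta_D)$ *$q$-admissible* if each monomial involves at most two variables, has degree at most $q$ in each, and the absolute values of the coefficients sum to at most $1$.

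**Theorem 3.** Let $q\ge1$, let $U_0,U_1$ be $q$-admissible, and let $0<\eta<1$. Put $P=q\log(2qD)+\log(2/\eta)$. There are finite mixtures $F_0,F_1$ with $e^{O(D)}P^{O(1)}$ components, a number $\delta\in(0,1)$ with $\log(1/\delta)=O(P)$, and numbers $C_\lambda\in[1,2]$ such that, for all $\lambda\in[1,2]$,

$$F_0(y)+\lambda F_1(y)-C_\lambda-\delta(U_0+\lambda U_1)(\theta)\quad\begin{cases}\le\delta\eta,&y\in\mathbb R^{2D},\\ \ge-\delta\eta,&y\in T.\end{cases}\tag{10}$$

The total weight is $e^{O(D)}$, and the centres have norm $O(\sqrt D)$. From the coefficients of $U_0,U_1$, all these quantities can be computed to $p$ digits in time $e^{O(D)}(P+p)^{O(1)}$.

*Proof.* Let $U$ be $q$-admissible. Assign each monomial to a pair $j<l$ that contains its variables. Form $W_{jl}$ from the monomials assigned to this pair, dividing the coefficient of $e^{i(m\theta_j+m'\theta_l)}$ by $I_m(\rho)I_{m'}(\rho)$. Since $I_m(\rho)\ge(\rho/(2q))^q$ for $|m|\le q$,

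$$|W_{jl}|\le A:=(4q^2D)^q.$$

For each pair, take the product of the unit circles in planes $j$ and $l$, with all other coordinates zero. Give it density $A+W_{jl}\ge0$ with respect to uniform probability. Let $\nu_U$ be the sum of these measures, and put

$$H_U(y)=e^{-s(\|y\|^2-1)/2}\,\hat\nu_U(y).$$

This mixture has weight at most $A_1=20D^2A$. On $T$ it equals $A_0+U(\theta)$, where $A_0=\binom D2AI_0(\rho)^2$. Hence $H_U(y)\le A_0+U(\theta)+A_1t(y)$ everywhere.

Set

$$\delta=\frac{c_2\eta}{5DA_1^2},\qquad F_0=F_T+\delta H_{U_0},\qquad F_1=\delta H_{U_1},\qquad C_\lambda=1+\delta(1+\lambda)A_0.$$

Since $3\delta A_1t-c_2t^2/D\le\delta\eta/2$ for every $t$, inequality (8) gives (10) with $\eta/2$ in place of $\eta$.

Approximate $F_T$ by Theorem 2. In $\nu_U$, replace each circle by $Q+q$ equally spaced points. This preserves positivity and the moments of degree below $Q$. By (3), a choice $Q=O(P)$ makes the total additional error at most $\delta\eta/2$.

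It remains to check the running time. In Theorem 1, the masses at each level are explicit affine functions of the earlier masses. The coefficients are small and are obtained from Bessel series, with denominators controlled by (5). The first $K$ levels can thus be computed in time polynomial in $8^K$, $D$ and the number of digits. The heavy words are listed using their integer costs, and all other formulas are explicit. ∎

## 3 Complexity analysis

The lower bounds use the following assumption.

**Assumption 1 (ETH).** For some $c>0$, no deterministic algorithm solves 3-SAT with $M$ variables in time $O(2^{cM})$.

By [13], this implies the same statement for 3-colouring of graphs with $M$ vertices. *Randomized ETH* is the corresponding assumption for algorithms with bounded error.

Any weights with $\max w_i=1$ arise in (1) from $x=0$, $h=1$ and $X_i=\sqrt{2\log(1/w_i)}$. They can also be produced by the responses alone.

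**Lemma 1.** Let $\max w_i=1$ and $t_i=\sqrt{2\log(1/w_i)}$. Introduce new coordinates $z_{il}$, $1\le l\le4$, and replace $a_i$ by the eight points $(a_i,\pm t_ie_{il})$. Give these points a common weight $\kappa_i\in[1,2]$, and call the resulting sum $\tilde F(y,z)$. Let $F_\kappa$ be (1) with weights $\kappa_iw_i$. Then, with $\zeta=e^{-\|z\|^2/2}$,

$$\tilde F(y,0)=8F_\kappa(y),\qquad\tilde F(y,z)\le8\zeta F_\kappa(y)+4(1-\zeta).\tag{11}$$

In particular, the maximizers of $\tilde F$ are exactly the points $(y^*,0)$ with $y^*$ a maximizer of $F_\kappa$.

*Proof.* We have

$$\tilde F=2\zeta\sum_{i,l}\kappa_ie^{-\|y-a_i\|^2/2}e^{-t_i^2/2}\cosh(t_iz_{il}).$$

Stirling's bounds give $e^{-t^2/2}t^{2k}\le(2k/e)^k\le(2k-1)!!$ for $k\ge1$. Comparing power series yields $e^{-t^2/2}(\cosh tz-1)\le e^{z^2/2}-1$. Together with $\sum_{i,l}(e^{z_{il}^2/2}-1)\le\zeta^{-1}-1$, this proves (11). The last claim follows because $\max F_\kappa\ge1$. ∎

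Call an integer function $B(n)$ *regular* if it is nondecreasing and computable in time polynomial in $n$, and if $\log n\le B(n)\le n$ and $B(2n)\le B(n)^2$ for large $n$.

**Theorem 4.** Under Assumption 1 there is $c>0$ such that no deterministic algorithm performs any of the following tasks for (1).

(a) For a regular $B=B(n)$, find an $e^{-B}$-mode in time $B^{c\log n}L^{O(1)}$.

(b) Find a point within distance $n$ of a global maximizer in time $n^{c\log n}L^{O(1)}$.

(c) For a sufficiently large fixed $d$, find such a point in time $O(L^{cd})$.

Parts (a) and (b) hold for $d=O(\log n)$, and also for equal weights with $d=O(n)$. Under randomized ETH, all parts hold for algorithms with bounded error.

*Proof.* Given a graph with $M$ vertices, add isolated vertices and split it into $D$ groups of size $\lceil M/D\rceil$. Number the $q=3^{\lceil M/D\rceil}$ colourings of each group by $0,\dots,q-1$. The Fejér kernel

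$$\psi(\theta)=\Big|\frac1q\sum_{k=0}^{q-1}e^{ik\theta}\Big|^2\tag{12}$$

satisfies $\psi(0)=1$ and $\sum_{z=0}^{q-1}\psi(\theta-2\pi z/q)=1$. Its Fourier coefficients are nonnegative and sum to $1$.

Given $\theta$, let each group $j$ independently receive colouring $z$ with probability $\psi(\theta_j-2\pi z/q)$. Let $D^2q^2U_0(\theta)$ be the expected number of pairs of groups whose union is properly coloured. Then $U_0$ is $q$-admissible.

Put $u=\binom D2/(D^2q^2)$ and $\eta=1/(10D^2q^2)$. If the graph is colourable, then $\max U_0=u$. Otherwise $\max U_0\le u-10\eta$.

Apply Theorem 3 with $U_1=0$ and $\lambda=1$, and rescale $F_0+F_1$ to a function $F$ of the form (1). With $\vartheta=C_1+\delta(u-5\eta)$,

$$\max F\ge\vartheta+4\delta\eta\ \text{ if the graph is colourable},\qquad\max F\le\vartheta-4\delta\eta\ \text{ otherwise}.\tag{13}$$

The construction has size and running time $e^{O(D)}q^{O(1)}$. Moreover, $\max F\le4$ and $\log(1/(\delta\eta))=O(q\log(2qD))$.

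We can increase $n$ by splitting components, and then normalize the weights. Lemma 1 preserves the relative gap in (13). Rounding the data to polynomially many digits changes the function by a negligible part of this gap. The same applies to the gaps used below.

(a) Fix a small constant $\gamma>0$. Let $n$ be the least power of two with $\log n\,\log B(n)\ge3M/\gamma^2$, and put $D=\lfloor\gamma\log n\rfloor$. Regularity gives $\log n\,\log B\le12M/\gamma^2$, and so $\log n=o(M)$.

For large $M$ we have $q\le B^\gamma\le n^\gamma$. If $\gamma$ is small, the instance fits into $n/8$ components, $L=n^{O(1)}$, and $\log(1/(\delta\eta))=o(B)$.

By (13), the value of $F$ at an $e^{-B}$-mode decides colourability. The proposed algorithm would do this in time $\exp(12cM/\gamma^2+o(M))$. For small $c$, this contradicts Assumption 1.

(b) Take $B=n$ above, and add a component of weight $\vartheta$ at $10ne_1$. Let $\mathcal B_0$ and $\mathcal B_1$ be the balls of radius $n$ about $0$ and $10ne_1$.

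Outside $\mathcal B_0$, the old sum is at most $e^{O(D)-n^2/8}\le\delta\eta$. Outside $\mathcal B_1$, the new component is at most $\delta\eta$. By (13), all maximizers lie in $\mathcal B_0$ if the graph is colourable, and in $\mathcal B_1$ otherwise. Outside the correct ball, the function is at least $3\delta\eta$ below its maximum. A point within distance $n$ of a maximizer identifies the ball, and so decides colourability.

(c) Fix $D=\lfloor d/2\rfloor$ and use the construction in (b). Choose $n=e^{O(D)}q^{O(1)}$ large enough for its estimates. Since $q\le3^{1+M/D}$, we have $L\le C_de^{O(M/D)}$, where $C_d$ depends only on $d$. The total time is $\exp(O(M/D)+O(cM))$ times a constant depending on $d$. This is impossible for large $D$ and small $c$.

All the reductions are deterministic, so they apply to randomized algorithms as well. ∎

We now show that part (a) has the right order.

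**Theorem 5.** Let $n\ge3$, and let $B\ge\log n$ be an integer. In every dimension, the deterministic version of Algorithm 1 finds an $e^{-B}$-mode in time $(nB)^{O(\log n)}L^{O(1)}$. The randomized version does so with probability at least $0.9$ in time $B^{O(\log n)}L^{O(1)}$.

*Proof.* Let $y^*$ be a global maximizer and put $p^*=p_{y^*}$. Stationarity gives $\sum_ip^*(i)a_i=y^*$. Since $w_i\le F(y^*)$, we have $p^*(i)\le e^{-\|a_i-y^*\|^2/2}$. Therefore

$$V:=\sum_ip^*(i)\|a_i-y^*\|^2\le2\sum_ip^*(i)\log\frac1{p^*(i)}\le2\log n.\tag{14}$$

Expanding the squares in the relative entropy gives

$$\mathrm{KL}(p^*\|p_y)+\log\frac{F(y^*)}{F(y)}=\frac12\|y-y^*\|^2.\tag{15}$$

Both terms on the left are nonnegative.

*Starting points.* The average of $k$ independent draws from $p^*$ has mean squared distance $V/k$ from $y^*$. For $k=k_0$, it lies within $r_0$ of $y^*$ with probability at least $1/2$. The deterministic version thus has such a starting point.

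By (15) and the chain rule, the relative entropy of these independent draws with respect to the draws in Step 2 is at most

$$\log n+\sum_{k=1}^{k_0-1}\frac V{2k}\le(2+\log k_0)\log n.$$

Let $\pi_0$ be the probability that one trial of Step 2 ends within $r_0$ of $y^*$. By data processing, the same relative entropy is at least $\frac12\log(1/\pi_0)-\log2$. Hence $\pi_0\ge\frac14n^{-4-2\log k_0}$, and some trial succeeds with probability at least $0.95$. From now on assume that $z^*=y^*-y_0$ has norm at most $r_0$.

*Elimination.* Let $\mathcal M(z)$ be the sum inside the logarithm defining $\Lambda$. By (15),

$$|\mathcal M(z)|\le e^{\|\operatorname{Re}z\|^2/2}F(y^*)/F(y_0)\le2$$

on the complex unit ball. Schwarz's lemma gives $|\mathcal M(z)-1|\le3\|z\|$. So $\Lambda$ is holomorphic and bounded by $\log2$ for $\|z\|<1/6$.

Cauchy's estimate bounds its third derivative by $36^3$ for $\|z\|\le1/12$. Consequently,

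$$\|\nabla^2\Lambda(z)-\nabla^2\Lambda(0)\|\le1/16\qquad\text{for }\|z\|\le16r_0.$$

The covariance matrix $\nabla^2\Lambda(z^*)$ has trace $V$. By (14), its eigenvalues after the $m$th are at most $1/16$, so those of $\nabla^2\Lambda(0)$ are at most $1/8$. It follows that $\nabla_v\Lambda$ is $1/4$-Lipschitz on the complex ball of radius $16r_0$. This bound leaves room to use a rational orthogonal approximation to the eigenbasis.

Since $\nabla\Lambda(z^*)=z^*$, the map $v\mapsto\nabla_v\Lambda(u,v)$ is a contraction of the complex ball $\|v\|\le8r_0$ into itself whenever $\|u\|\le8r_0$. Its fixed point $v(u)$ is a uniform limit of holomorphic iterates, and it is real for real $u$.

Thus $\Phi(u)=g(u,v(u))$ is holomorphic and bounded by $1$ for $\|u\|<8r_0$. Its real minimum is $g(z^*)$, attained at the $u$-part of $z^*$. This point lies in one of the at most $(4m+1)^m$ cubes of Step 5. Step 4 evaluates $\Phi$ to within $2^{-Q}$.

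*Interpolation.* Each cube lies within distance $r_0$ of its centre, and $\Phi$ is holomorphic within distance $6r_0$ of that centre. Its Taylor polynomial of degree below $Q$ therefore has error at most $2^{1-Q}$ on the cube.

Tensor Chebyshev interpolation reproduces this polynomial and has norm at most $Q^m\le2^{Q/2}$. After its coefficients are rounded, the interpolant has error at most $6\cdot2^{-Q/2}\le\varepsilon/8$. Hence some recorded point is an $\varepsilon/2$-mode. It suffices to evaluate $\log F$ to within $\varepsilon/4$ in Step 6.

*Running time.* Renegar's algorithm [11] decides whether $k$ polynomial inequalities of degree at most $Q'\ge2$, in $m$ variables and with $\tau$-bit integer coefficients, have a real solution. It takes time $\tau^{O(1)}(kQ')^{O(m)}$.

Bisection on the value and then on the coordinates therefore performs Step 5 in time $(mQ)^{O(m)}L^{O(1)}=B^{O(\log n)}L^{O(1)}$. Runs from other starting points are abandoned if they exceed this bound. Precision polynomial in $L$ and $B$ suffices throughout, including for the sampling.

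There are $n^{O(\log n)}$ deterministic starting points and $(\log n)^{O(\log n)}$ randomized ones. Both bounds follow. ∎

## 4 Application in conditional mode regression

The results of this section need no complexity assumption. The first concerns the regression function itself.

**Theorem 6.** For infinitely many $n$ there are data with $X_i\in\{0,1\}$, $Y_i\in\mathbb R^{O(n)}$ and $h=1$ for which every selection $x\mapsto\hat\theta_n(x)$ of global maximizers has at least $n^{c\log n}$ discontinuities in $[1/2,\,1/2+\log2]$.

*Proof.* Let $D\ge3$, $q=2^D$ and $\Delta=q^{-D}$. Put $\alpha(z)=2\pi(q/2+1)z/q$. Since $q/2+1$ is odd, $\alpha(0),\dots,\alpha(q-1)$ are the $q$ equally spaced angles.

Given $\theta$, draw $z_j\in\{0,\dots,q-1\}$ independently with probabilities $\psi(\theta_j-\alpha(z_j))$, where $\psi$ is given by (12). Put

$$\sigma=\Delta\sum_jz_jq^{j-1},\qquad S=2D^2q^2,\qquad U_0=-\frac{\mathbb E(\sigma^2+2\sigma)}S,\qquad U_1=\frac{2\,\mathbb E\sigma}S.$$

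Both polynomials are $q$-admissible. For $\lambda=1+\xi$,

$$S(U_0+\lambda U_1)=\xi^2-\mathbb E(\sigma-\xi)^2.$$

Apply Theorem 3 with $\eta=\Delta^2/(8S)$. By (10), the angles of any maximizer of $F_0+\lambda F_1$ satisfy

$$\mathbb E(\sigma-\xi)^2\le\min_{0\le k<q^D}(k\Delta-\xi)^2+\Delta^2/4.\tag{16}$$

Fix $0\le k<q^D-1$ and let $\xi\in[k\Delta,(k+1)\Delta]$. By (16), one of the two values $k\Delta$ and $(k+1)\Delta$ has probability at least $1/4$.

We have $\psi(\theta)\le\pi^2/(q\theta)^2$ for $|\theta|\le\pi$. So $\theta_1$ lies within $2\pi/q$ of $\alpha(k)$ or of $\alpha(k+1)$. These two arcs are disjoint. Also $y_1\ne0$, since otherwise this conclusion would hold for every choice of $\theta_1$.

At the left endpoint of the interval, (16) forces the first arc. At the right endpoint, it forces the second. Every selection is therefore discontinuous somewhere in each of these $q^D-1$ intervals. This gives at least $(2^{D^2}-1)/2$ discontinuities.

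Rescale, normalize the weights of $F_0$ and $F_1$ together, and convert their components into responses by Lemma 1. Give covariate $0$ to the points from $F_0$, and covariate $1$ to those from $F_1$. The ratio of their kernel weights at $x$ is $\lambda=e^{x-1/2}$, which ranges over $[1,2]$. Lemma 1 preserves the maximizers. Since $n=e^{O(D)}$, the claim follows. ∎

The second result shows how badly uniqueness of the estimator can fail.

**Theorem 7.** For infinitely many $n$ there is a function (1), with real data and $d=O(\log n)$, that has at least $n^{c\log n}$ global maximizers. The same holds with equal weights and $d=O(n)$.

*Proof.* Put $q=2^D$ and use the notation of Section 2.3. We have $\tau_0(1/2)\le\rho^2/8$ and $\rho^2\le\tau_0(2)\le2\rho^2$. Hence

$$(1,s\rho^2)=\alpha J_0(1/2)+\beta J_0(2)\qquad\text{with }c\le\alpha,\beta\le1.$$

By (5), the same vector equals $\alpha'J_q(1/2)+\beta'J_q(2)$ with $|\alpha'|,|\beta'|\le e^{O(q\log q)}$.

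Choose $\gamma=e^{-O(q\log q)}$ so that $\alpha+\gamma\alpha'\cos q\varphi$ and $\beta+\gamma\beta'\cos q\varphi$ are positive. Let $\nu$ have these densities, with respect to uniform probability, on the circles of radii $1/2$ and $2$. On $r=\rho$, the planar mixture $v=e^{-s(r^2-\rho^2)/2}\hat\nu$ equals $1+\gamma\cos q\theta$ and has zero radial derivative.

Now consider

$$W=\sum_jv(y_j)E_{\{1,\dots,D\}\setminus\{j\}}.$$

This mixture has weight $e^{O(D)}$. On $T$ it equals $\sum_j(1+\gamma\cos q\theta_j)$, and all its radial derivatives vanish. By (8), for a suitable $\delta=e^{-O(D)}$, the mixture $F^\sharp=F_T+\delta W$ satisfies

$$F^\sharp(y)\le M_0-\delta\gamma\sum_j(1-\cos q\theta_j)-\frac{c_2}{2D}t(y)^2,\qquad M_0=1+\delta D(1+\gamma).$$

It equals $M_0$ on the set $\mathcal G\subset T$ of the $q^D$ points with all $\cos q\theta_j=1$. So, for some $\kappa=e^{-O(q\log q)}$,

$$F^\sharp(y)\le M_0-\kappa\min\{1,\operatorname{dist}(y,\mathcal G)^2\}.\tag{17}$$

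It remains to make the mixture finite without breaking the ties. By (9), $F^\sharp$ is a sum of $e^{O(D)}$ products of planar mixtures. In each product, at most two factors are not single Gaussians.

Richter's theorem [14] states that the integrals of $k$ integrable functions against a finite positive measure can be reproduced by a positive measure with at most $k$ atoms in the same underlying set. Apply it to the measure in the variable $a$ behind each such factor. Preserve its moments of degree below $Q$. Also preserve the integrals of $e^{\langle a,y\rangle}$ and $ae^{\langle a,y\rangle}$ at the $q$ grid points $y$ of the circle. This needs $O(Q^2+q)$ atoms per factor.

The resulting finite mixture $F$ agrees with $F^\sharp$ in value and gradient on $\mathcal G$. By (3), $\|F-F^\sharp\|_\infty\le2^{-Q}e^{O(D)}$. Both mixtures have third derivatives bounded by $e^{O(D)}$.

Apply the Landau–Kolmogorov inequality $\|u''\|_\infty\le C\|u\|_\infty^{1/3}\|u'''\|_\infty^{2/3}$ on lines. It shows that a choice $Q=O(q\log q)$ makes both $F-F^\sharp$ and its Hessian at most $\kappa/2$ in norm. Hence

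$$|F-F^\sharp|\le\frac\kappa2\min\{1,\operatorname{dist}(y,\mathcal G)^2\}.$$

By (17), the maximizers of $F$ are exactly the $2^{D^2}$ points of $\mathcal G$, while $F$ has $e^{O(D)}$ components. Lemma 1 gives the version with equal weights. ∎

## 5 Conclusion

For Gaussian kernels and unrestricted response dimension, attaining the maximum of the estimated conditional density to relative error $e^{-n}$ takes time $n^{\Theta(\log n)}$ under ETH, up to a polynomial in the input length. The lower bound applies to every deterministic algorithm, including conjugate gradient methods with any deterministic choice of starting points. Randomized ETH extends it to random starts. Unconditionally, the estimator can have $n^{\Omega(\log n)}$ global modes, or that many discontinuities in a scalar covariate.

These are worst-case results, and we make no claim about typical samples. Theorem 5 approximates the height of the mode. It locates a maximizer only when distant points are lower by a factor below $e^{-B}$. Whether a maximizer can be located in quasi-polynomial time without such a gap is not settled here.
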